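\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}
\newcommand{\tr}[1]{\|#1\|_{\rm tr}}

\title{Dimension-Free Superlinear Convergence of a Proximal Newton-Like
Method for Lipschitz Problems with Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
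We study strongly monotone generalized equations $v\in x+A(x)+B(x)$ in a
separable Hilbert space. Here $B$ is maximal monotone, and the monotone map
$A$ is a nonexpansive map followed by a bounded linear operator $C$. No
differentiability or semismoothness is assumed. When $C$ is
Hilbert--Schmidt and $v$ contains Gaussian noise with covariance
$\sigma^2CC^*$, a randomized proximal quasi-Newton method converges
$R$-superlinearly, with a nonasymptotic bound that does not involve the
dimension. Started within distance $\sigma$ of the solution, it reaches
accuracy $\sigma e^{-\ell}$ in $O(\ell/\ln(2+\ell/D))$ expected
evaluations, where $D=\max\{1,\hs{C}^2\}$ and the constant depends only on
$\norm{C}$. A lower bound with $\norm C=2$ shows that this dependence on
$\ell$ and $D$ is optimal, even for methods that may use derivatives of
every order. We also show that a method converging superlinearly for almost
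every right-hand side of every problem with a given factor $C$ exists if
and only if $C$ is compact.
\end{abstract}

\section{Introduction}

Let $\cH$ and $\cU$ be separable real Hilbert spaces. Given $v\in\cH$, we
wish to solve the generalized equation
\begin{equation}\label{eq:ge}
v\in(\I+A+B)(x),\qquad A=C\circ N.
\end{equation}
Throughout, $B:\cH\rightrightarrows\cH$ is maximal monotone,
$N:\cH\to\cU$ is $1$-Lipschitz, $C:\cU\to\cH$ is bounded and linear, and
$A$ is monotone. There is a unique solution $x^*$, and
\[
\norm{x-x^*}\le r(x):=\dist\big(v,(\I+A+B)(x)\big).
\]
We measure work in \emph{evaluations}, each consisting of one value of $N$
and one resolvent of a positive multiple of $B$. Our bounds involve
\[
\kappa:=1+\norm C,\qquad D:=\max\{1,\hs C^2\},
\]
which play the roles of a condition number and an effective dimension.

Can \eqref{eq:ge} be solved superlinearly with no smoothness beyond
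Lipschitz continuity? For worst-case data it cannot: locating the fixed
point of a scalar contraction to accuracy $\epsilon$ already takes order
$\ln(1/\epsilon)$ function values \cite{SW}. We show that the answer
changes when the data are noisy. Our main result assumes
\begin{equation}\label{eq:noise}
D<\infty,\qquad v=v_0+\sigma C\xi,
\end{equation}
where $v_0\in\cH$ is arbitrary, $\sigma>0$, and $\xi$ is Gaussian white
noise on $\cU$. The operators are fixed before $\xi$ is drawn, and the task
is to solve the problem with the realized right-hand side.

Up to scaling, this setting includes the following problems.
\begin{enumerate}
\item Any inclusion in $\R^n$ formed from a strongly monotone Lipschitz map
and a maximal monotone operator, with an isotropic Gaussian perturbation of
the right-hand side. Here $C$ is a multiple of $\I$ and $D\le n\kappa^2$.
\item Regularized optimization,
\begin{equation}\label{eq:opt}
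\min_x\ F(x):=\tfrac12\norm x^2+h(Kx)+\Psi(x)-\langle v,x\rangle,
\end{equation}
with $h$ convex with Lipschitz gradient, $\Psi$ closed, proper and convex,
and $K$ Hilbert--Schmidt. Here $C$ is a multiple of $K^*$. White noise in
the data of a least-squares term of $h$ produces \eqref{eq:noise}.
\item The Dirichlet problem $-\Delta u+\phi(u)=f+\sigma\xi$ on a bounded
domain of dimension at most three, with $\phi$ nondecreasing and
$1$-Lipschitz. Take $x=\phi(u)\in L^2$, $A=C=(-\Delta)^{-1}$, and
$B=\phi^{-1}-\I$.
\end{enumerate}
The nonlinearity may be irregular at every point. For example, let $\phi'$
be the indicator of a set that, like its complement, meets each interval in
positive measure. Then $\phi$ has Clarke derivative $[0,1]$ everywhere, so
it is nowhere semismooth and nowhere strictly differentiable.

\subsection{Related Works}

Our starting point is the work of Lee and Wright \cite{LW} on proximal
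Newton-like methods for generalized equations in Hilbert space. Under a
Lipschitzian error bound, they retain superlinear convergence when the
Jacobian is only uniformly continuous. Their line search needs no Hessian,
and they suggest proximal quasi-Newton steps for objectives that are not
twice differentiable. We ask what is achievable once the Jacobian is
dropped altogether. Unlike them, we assume strong monotonicity and generic
data, so our theorems do not contain theirs.

The standard substitute for differentiability is semismoothness, both in
$\R^n$ \cite{QS,CD} and in function spaces \cite{HIK,Ul}; see \cite{ADS}
for a recent globalized method. Generic perturbations yield regular
solutions of semialgebraic problems \cite{DIL}. Neither theory covers
arbitrary Lipschitz maps. Averaging the cost over a small perturbation of
arbitrary data is the viewpoint of smoothed analysis \cite{ST}.

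Compactness is known to give superlinear convergence in Hilbert space for
GMRES \cite{Mo}, and for Broyden-type methods on differentiable problems
\cite{Gr,KS}. In $\R^n$, rates of the form $(cn/k)^{k/2}$, with $c$
depending on the conditioning, are known for quasi-Newton methods when the
Hessian or Jacobian is Lipschitz \cite{RN,JM}. Our update is a projected
Broyden update. We analyze it as an online learning rule, following Jiang
and Mokhtari \cite{JM}, against a moving comparator as in \cite{Zi}.

Dorronsoro's theorem \cite{Do} shows that a Lipschitz function on $\R^n$ is
nearly affine at most locations and scales. Hyt\"onen and Naor \cite{HN}
develop a heat-flow version. We need a dimension-free estimate of this kind
at the \emph{solution}, whose distribution depends on the nonlinearity. We
obtain it from a discrete form of Eldan's stochastic localization
\cite{El}. We also borrow the self-correction of nearly linear functions
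from Blum, Luby, and Rubinfeld \cite{BLR}. Lemma~\ref{lem:lazy} is an
operator analogue of the approximation of martingales by paths of bounded
variation in \cite{PX}.

\subsection{Contributions}

\begin{enumerate}
\item Under \eqref{eq:noise}, our method satisfies
$\E[(r(x_k)/\sigma)^{2/k}]\le(\hat D/k)^{2/3}$ for all $k\ge1$, where
$\hat D$ is $D$ times a fixed polynomial in $\kappa$
(Theorem~\ref{thm:main}). For fixed $\kappa$, the superlinear phase thus
begins within $O(D)$ iterations of reaching the noise level. In $\R^n$ this
is the linear dependence on $n$ previously obtained with a Lipschitz
Jacobian.
\item For fixed $\kappa$, passing from accuracy $\sigma$ to
$\sigma e^{-\ell}$ takes $O(\ell/\ln(2+\ell/D))$ expected evaluations. We
prove a matching lower bound with $\kappa=3$, for every dimension and every
$\ell\ge1$. It applies to all randomized methods that use local
information, including Newton and tensor methods
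(Theorem~\ref{thm:lower}(a)).
\item If $C$ is merely compact, a deterministic version of the method
converges $R$-superlinearly for all $v$ outside a Gauss null set
(Theorem~\ref{thm:compact}). If $C$ is not compact, every local method has
an instance on which it converges at best linearly for almost every $v$,
under any prescribed distribution of $v$ (Theorem~\ref{thm:lower}(b)).
\end{enumerate}

\subsection{Notation}

For operators, $\norm\cdot$, $\hs\cdot$, and $\tr\cdot$ are the operator,
Hilbert--Schmidt, and trace norms. The map $\clip_\lambda$ replaces each
singular value $s$ by $\min\{s,\lambda\}$. It is the Hilbert--Schmidt
projection onto $\{X:\norm X\le\lambda\}$. We write $yp^*$ for
$u\mapsto\langle p,u\rangle y$. The relation $a\lesssim b$ means
$a\le c\kappa^{c}b$ for an absolute constant $c$.

A white noise on $\cU$ is a formal sum $Z=\sum_iZ_ie_i$, where $(e_i)$ is
an orthonormal basis and the $Z_i$ are independent standard normal
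variables. Bounded operators act on it by
$\langle XZ,u\rangle=\langle Z,X^*u\rangle$. If $X$ is Hilbert--Schmidt,
then $XZ$ is an ordinary random vector and $\E\norm{XZ}^2=\hs X^2$. A
Borel set is \emph{Gauss null} if every nondegenerate Gaussian measure
vanishes on it.

\subsection{Organization}

Section~\ref{sec:alg} presents the method and a deterministic estimate.
Section~\ref{sec:rate} proves the dimension-free rate,
Section~\ref{sec:compact} treats compact $C$, and Section~\ref{sec:lower}
gives the lower bounds. The standard Gaussian facts (G1)--(G3) that we use
are stated in Appendix~\ref{app}.

\section{A Randomized Proximal Quasi-Newton Method}\label{sec:alg}

\subsection{The Algorithm}

Define
\[
T:=N\circ(\I+B)^{-1},\qquad M:=N\circ(\I+A+B)^{-1},\qquad
G(w):=w+T(v+Cw).
\]
The maps $T,M:\cH\to\cU$ are $1$-Lipschitz. A value of $T$ costs one
evaluation, while $M$ is used only in the analysis. Directly from the
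definitions, for all $z,v'\in\cH$,
\begin{equation}\label{eq:TM}
T(z)=M\big(z+CT(z)\big),\qquad M(v')=T\big(v'-CM(v')\big).
\end{equation}
The first identity gives
\begin{equation}\label{eq:inverse}
w=G(w)-M\big(v+CG(w)\big).
\end{equation}
Hence $\kappa^{-1}\norm{w-w'}\le\norm{G(w)-G(w')}\le\kappa\norm{w-w'}$.
The zero of $G$ is $w^*=-M(v)=-N(x^*)$, and we put $z^*:=v+Cw^*$. By the
second identity, $\Delta:=M(v'+Cu)-M(v')$ satisfies
$\norm\Delta\le\norm C\norm{u-\Delta}$, so
\begin{equation}\label{eq:colip}
\norm{u-M(v'+Cu)+M(v')}\ge\norm u/\kappa\qquad(u\in\cU,\ v'\in\cH).
\end{equation}
With an iterate $w_t$ we associate $x_t:=(\I+B)^{-1}(v+Cw_t)$ and
$\rho_t:=\norm{G(w_t)}$. Since $v+CG(w_t)\in(\I+A+B)(x_t)$, we have
\begin{equation}\label{eq:res}
r(x_t)\le\norm C\rho_t.
\end{equation}

Our safeguard is the forward-backward iteration
\begin{equation}\label{eq:fb}
x\leftarrow\big((1+\tau)\I+\tau B\big)^{-1}\big(x+\tau(v-A(x))\big),
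\qquad\tau=\kappa^{-2}.
\end{equation}
It contracts to $x^*$ with factor
$\sqrt{1+\tau^2\kappa^2}/(1+\tau)=(1+\tau)^{-1/2}$. Moreover,
$\norm{G(-N(x))}\le\kappa\norm{x-x^*}$. Set
\[
\beta:=\frac1{4\kappa^3},\qquad\sigma_j:=\beta^j\sigma.
\]
Starting from $x_t$, the safeguard therefore finds a point $w=-N(x)$ with
$\norm{G(w)}\le\beta\rho_t$ in $O(\kappa^2\ln(2\kappa))$ evaluations.

The method uses white noises $Z_j,Z_j',Z_j''$ ($j\ge1$), independent of
each other and of $\xi$, and the autoregressive sequence
\begin{equation}\label{eq:ar}
u_0=0,\qquad u_j=\beta u_{j-1}+\sqrt{1-\beta^2}\,CZ_j.
\end{equation}

\begin{algorithm}\label{alg}
From any $x_{\rm init}$, run \eqref{eq:fb} until $w_0:=-N(x)$ satisfies
$\rho_0\le\beta^2\sigma$. Set $J_0=\I$. For $t=0,1,\dots$, while
$\rho_t>0$:
\begin{enumerate}
\item Let $z=v+Cw_t$, and let $j=j_t$ be the integer with
$\beta^2\sigma_j<\rho_t\le\beta\sigma_j$.
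\item Compute the corrected residual
\[
g_t=w_t+T\big(z+\sigma_j(u_j+CZ_j')\big)
+T\big(z+\sigma_j(u_j-CZ_j')\big)-T(z+2\sigma_ju_j).
\]
\item If $J_t$ is invertible, let $p_t=-J_t^{-1}g_t$, shortened to length
$\sigma_j$ if it is longer. Otherwise let $p_t$ be a (measurably chosen)
null vector of $J_t$ of length $\sigma_j$.
\item With $z''=z+\sigma_j(u_j+CZ_j'')$, set
$y_t=p_t+T(z''+Cp_t)-T(z'')$ and
\[
J_{t+1}=\I+\clip_{5\kappa}\big(J_t-\I+\sigma_j^{-2}(y_t-J_tp_t)p_t^*\big).
\]
\item If $\norm{G(w_t+p_t)}\le\beta\rho_t$, set $w_{t+1}=w_t+p_t$.
Otherwise use the safeguard to find $w_{t+1}$ with
$\rho_{t+1}\le\beta\rho_t$.
\end{enumerate}
\end{algorithm}

The operator $J_t-\I$ has rank at most $t$, so Steps 3 and 4 involve only
finite-dimensional linear algebra. Apart from the safeguard, an iteration
costs six evaluations. The initialization costs
$O(\kappa^2\ln(2\kappa+\norm{x_{\rm init}-x^*}/\sigma))$. The
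\emph{levels} $j_t$ satisfy $1\le j_0<j_1<\cdots$.

\subsection{A Deterministic Estimate}

Write
\[
e_t:=w_t-w^*,\qquad
\theta_t:=\min\{\beta,\norm{G(w_t+p_t)}/\rho_t\},\qquad
\Theta_k:=\sum_{t<k}\theta_t^2.
\]
If the method terminates, we keep the iterates constant and omit the later
terms from all sums. Step 5 gives $\rho_{t+1}\le\theta_t\rho_t$. By
\eqref{eq:res} and the arithmetic-geometric mean inequality,
\begin{equation}\label{eq:amgm}
(r(x_k)/\sigma)^{2/k}\le\Theta_k/k.
\end{equation}
The safeguard is called only when $\theta_t=\beta$, so its total cost in
the first $k$ iterations is $\lesssim\Theta_k$. It remains to bound
$\Theta_k$.

\begin{lemma}\label{lem:det}
Let $H_t,\bar H_t$ be operators on $\cU$, with $\bar H_t-\I$ of trace
class, such that
\[
\norm{H_t}\le2\kappa,\quad\norm{H_t^{-1}}\le\kappa,\quad
\norm{\bar H_t}\le4\kappa,\quad\norm{\bar H_t-H_t}\le\lambda.
\]
Put $\bar H_{-1}=\I$ and
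$\nu_t:=\min\{1,(\norm{g_t-H_te_t}+\norm{y_t-H_tp_t})/\sigma_{j_t}\}$.
Then
\[
\Theta_k\lesssim\sum_{t<k}\nu_t^2+k\lambda^2
+\sum_{t<k}\tr{\bar H_t-\bar H_{t-1}}.
\]
\end{lemma}

\begin{proof}
Let $j=j_t$ and $s=p_t/\sigma_j$, so that $\norm s\le1$. We first show
\begin{equation}\label{eq:theta}
\theta_t\lesssim\nu_t+\norm{(H_t-J_t)s}.
\end{equation}
We may assume $\nu_t<1$. If $J_tp_t=-g_t$, then
$H_t(e_t+p_t)=(H_te_t-g_t)+(H_t-J_t)p_t$. Thus
\[
\norm{G(w_t+p_t)}\le\kappa^2\sigma_j\big(\nu_t+\norm{(H_t-J_t)s}\big),
\]
and \eqref{eq:theta} follows from $\rho_t>\beta^2\sigma_j$. In the
remaining cases, $\norm s=1$ and
\[
\norm{J_ts}\le\norm{g_t}/\sigma_j\le2\kappa^2\beta+\nu_t
=1/(2\kappa)+\nu_t.
\]
As $\norm{H_ts}\ge1/\kappa$, the right-hand side of \eqref{eq:theta} is
then at least $1/(2\kappa)$, which suffices.

Next let $\Delta=J_t-\bar H_t$ and $b=(y_t-\bar H_tp_t)/\sigma_j$. Because
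$\norm{y_t}\le\kappa\norm{p_t}$, we have $\norm b\le3\kappa\nu_t+\lambda$,
also when $\nu_t=1$. The map $\clip_{5\kappa}$ is nonexpansive and fixes
$\bar H_t-\I$. Therefore
\begin{align*}
\hs{J_{t+1}-\bar H_t}^2&\le\hs{\Delta-(\Delta s-b)s^*}^2\\
&\le\hs\Delta^2-2\langle\Delta s,\Delta s-b\rangle+\norm{\Delta s-b}^2
=\hs\Delta^2-\norm{\Delta s}^2+\norm b^2.
\end{align*}
Changing the comparator costs
\[
\hs{J_t-\bar H_t}^2-\hs{J_t-\bar H_{t-1}}^2
=\langle\bar H_{t-1}-\bar H_t,\,2J_t-\bar H_t-\bar H_{t-1}\rangle_{\rm HS}
\le20\kappa\tr{\bar H_t-\bar H_{t-1}}.
\]
Sum these two inequalities over $t$, using $J_0=\bar H_{-1}$. The result
follows because \eqref{eq:theta} gives
$\theta_t\lesssim\nu_t+\lambda+\norm{\Delta s}$.
\end{proof}

\section{Dimension-Free Superlinear Convergence}\label{sec:rate}

In this section we assume \eqref{eq:noise} and construct comparators for
Lemma~\ref{lem:det}. The difficulty is that the method samples $T$ near
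$z^*$, whereas the Gaussian variable is $v$. We reveal $v$ gradually. At
each level we shape its conditional covariance so that the solution map
carries it, approximately, to a multiple of $CC^*$.

\subsection{Affine Approximation Across Scales}

Apply (G1) on $v_0+\overline{\operatorname{range}C}$. Almost surely,
$u\mapsto M(v+Cu)$ has a G\^ateaux derivative $E(v)$ at $0$, and
$\norm{E(v)u}\le\norm{Cu}$. In particular, $\norm{E(v)}\le\norm C$ and
$\hs{E(v)}^2\le D$.

We construct increasing $\sigma$-fields $\cF_j$, $\cF_j$-measurable vectors
$a_j$ and operators $S_j$, and white noises $\omega_j$ independent of
$\cF_j$, such that
\begin{equation}\label{eq:loc}
v=a_j-\sigma_jCS_j\omega_j.
\end{equation}
We write $E_j:=\E[E(v)\mid\cF_j]$ and $m_j:=\E[M(v)\mid\cF_j]$. Start with
trivial $\cF_0$, $a_0=v_0$, $S_0=\I$, and $\omega_0=-\xi$.

Call a level $j\ge1$ \emph{regular} if $\I-E_{j-1}$ has an inverse of norm
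at most $2\kappa$. Let $S_j$ be this inverse if $j$ is regular, and let
$S_j=S_{j-1}$ otherwise. Then $S_j$ is $\cF_{j-1}$-measurable, $S_j-\I$ is
Hilbert--Schmidt, $\norm{S_j}\le2\kappa$, and $\norm{S_j^{-1}}\le\kappa$.
The operator $Q_j:=\beta S_{j-1}^{-1}S_j$ has norm at most $1/2$. Set
\begin{equation}\label{eq:rot}
\omega_j=Q_j^*\omega_{j-1}+(\I-Q_j^*Q_j)^{1/2}Z_j,\qquad
\eta_j=(\I-Q_jQ_j^*)^{1/2}\omega_{j-1}-Q_jZ_j.
\end{equation}
Given $\cF_{j-1}$, this is an orthogonal transformation of
$(\omega_{j-1},Z_j)$, so $\omega_j$ and $\eta_j$ are independent white
noises. Let $\cF_j$ be generated by $\cF_{j-1}$ and $\eta_j$. Inverting
\eqref{eq:rot} gives
\begin{equation}\label{eq:split}
\sigma_{j-1}S_{j-1}\omega_{j-1}=\sigma_jS_j\omega_j+\Gamma_j\eta_j,\qquad
\Gamma_j:=\sigma_{j-1}S_{j-1}(\I-Q_jQ_j^*)^{1/2}.
\end{equation}
Thus \eqref{eq:loc} holds with $a_j=a_{j-1}-C\Gamma_j\eta_j$.

The sequence $(E_j)$ is a martingale bounded by $\sqrt D$ in the
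Hilbert--Schmidt norm. Let $\tau_1,\tau_2,\dots$ be the successive indices
$i\ge0$ for which level $i+1$ is regular, with $\tau_l=\infty$ if there are
fewer than $l$. These are stopping times. Put $X_0=0$ and $X_l=E_{\tau_l}$,
where $E_\infty=\lim_jE_j$. By optional sampling, $(X_l)_{l\ge1}$ is a
martingale. Orthogonality of increments gives
\begin{equation}\label{eq:qv}
\sum_{j\ge1}\E\hs{E_j-E_{j-1}}^2\le D,\qquad
\sum_{j\ge1}\E\hs{S_j^{-1}-S_{j-1}^{-1}}^2
\le\sum_{l\ge1}\E\hs{X_l-X_{l-1}}^2\le D.
\end{equation}

Define the affine approximation error
\[
R_j(\omega):=M(a_j-\sigma_jCS_j\omega)-m_j+\sigma_jE_jS_j\omega.
\]

\begin{lemma}\label{lem:R}
We have $\sum_{j\ge0}\sigma_j^{-2}\E\norm{R_j(\omega_j)}^2\lesssim D$.
The expected number of irregular levels is also $\lesssim D$.
\end{lemma}

\begin{proof}
By \eqref{eq:loc} and \eqref{eq:split},
\[
R_{j-1}(\omega_{j-1})-R_j(\omega_j)
=\big[m_j-m_{j-1}+E_{j-1}\Gamma_j\eta_j\big]
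+\sigma_j(E_{j-1}-E_j)S_j\omega_j.
\]
Condition on $\cF_{j-1}$. Then $m_j$ is the average over $\omega$ of
$M(a_{j-1}-C\Gamma_j\eta_j-\sigma_jCS_j\omega)$. By dominated convergence,
its derivative with respect to $\eta_j$ is $-E_j\Gamma_j$. The bracket thus
has mean zero and derivative $(E_{j-1}-E_j)\Gamma_j$. Put
$c_j^2=\E\hs{E_j-E_{j-1}}^2$. By (G2), the $L^2$ norm of the bracket is at
most $2\kappa\sigma_{j-1}c_j$. The last term obeys the same bound, because
$\omega_j$ is independent of $\cF_j$.

Consequently $b_j:=\sigma_j^{-1}(\E\norm{R_j(\omega_j)}^2)^{1/2}$ satisfies
$b_{j-1}\le\beta b_j+4\kappa c_j$. Lipschitz continuity gives
$b_j\lesssim\sqrt D$ for all $j$, so we may iterate to get
$b_j\le4\kappa\sum_{i\ge0}\beta^ic_{j+i+1}$. Young's convolution inequality
and \eqref{eq:qv} prove the first claim.

Now condition on $\cF_j$ and suppose that level $j+1$ is irregular. Since
$E_j$ is compact, the Fredholm alternative provides $u$ with
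$\norm u=\sigma_j/\kappa$ and $\norm{u-E_ju}\le\norm u/(2\kappa)$. Let
$h=(\sigma_jS_j)^{-1}u$, so that $\norm h\le1$. By \eqref{eq:colip},
\[
\norm{R_j(\omega_j-h)-R_j(\omega_j)}=\norm{M(v+Cu)-M(v)-E_ju}
\ge\sigma_j/(2\kappa^2).
\]
By (G3), the conditional mean of the left-hand side is at most
$(1+e^{1/2})\,\E[\norm{R_j(\omega_j)}^2\mid\cF_j]^{1/2}$. Markov's
inequality shows that level $j+1$ is irregular with probability
$\lesssim b_j^2$. Summing over $j$ completes the proof.
\end{proof}

We now transfer this estimate from $M$ to $T$. Define
\[
\varepsilon_j(\zeta):=\sigma_j^{-1}\big(T(z^*+\sigma_jC\zeta)-T(z^*)\big)
-(S_j-\I)\zeta.
\]

\begin{lemma}\label{lem:T}
Let $(\zeta_j)$ be any one of the four sequences $\omega_j+Z_j'$,
$\omega_j-Z_j'$, $2\omega_j$, $\omega_j+Z_j''$. Then
\[
\sum_{j\ge1}\E\min\{1,\norm{\varepsilon_j(\zeta_j)}^2\}\lesssim D.
\]
Moreover, $\sum_{j\ge1}\E\norm{u_j-C\omega_j}^2\lesssim D$.
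\end{lemma}

\begin{proof}
Let $v'=v+\sigma_jCS_j\zeta_j$ and
$\Delta=M(v')-M(v)-\sigma_j(S_j-\I)\zeta_j$. Then
\[
v'-CM(v')=z^*+\sigma_jC\zeta_j-C\Delta.
\]
By \eqref{eq:TM}, $T$ equals $M(v')$ at this point, and $T(z^*)=M(v)$.
Hence $\sigma_j\norm{\varepsilon_j(\zeta_j)}\le\kappa\norm\Delta$. At a
regular level we have $S_j-\I=E_{j-1}S_j$, so
\[
\Delta=R_j(\omega_j-\zeta_j)-R_j(\omega_j)
+\sigma_j(E_j-E_{j-1})S_j\zeta_j.
\]
In all four cases, $\omega_j-\zeta_j$ is a white noise independent of
$\cF_j$. Also, $\zeta_j$ is independent of $\cF_j$ and has covariance
$2\I$ or $4\I$. Lemma~\ref{lem:R} and \eqref{eq:qv} therefore bound the
contribution of the regular levels. Each irregular level contributes at
most one, and Lemma~\ref{lem:R} bounds their expected number.

For the last claim, let $d_j=u_j-C\omega_j$ and
$\Lambda_j=(\I-Q_j^*Q_j)^{1/2}$. From \eqref{eq:ar} and \eqref{eq:rot},
\[
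d_j=\beta d_{j-1}-C(Q_j^*-\beta\I)\omega_{j-1}
-C\big(\Lambda_j-\sqrt{1-\beta^2}\,\I\big)Z_j.
\]
Since $\norm{Q_j}\le1/2$ and $\beta\le1/4$,
\[
\hs{\Lambda_j-\sqrt{1-\beta^2}\,\I}\le\hs{Q_j^*Q_j-\beta^2\I}
\le\hs{Q_j-\beta\I}\le\hs{S_j^{-1}-S_{j-1}^{-1}}.
\]
These operators are independent of $(\omega_{j-1},Z_j)$, and
$\E\norm{d_0}^2\le D$. Young's inequality and \eqref{eq:qv} give the claim.
\end{proof}

The operators $S_j$ may have infinite total variation. However, they stay
close in operator norm to a sequence of small variation in trace norm. This
pairing of norms keeps the final bound linear in $D$.

\begin{lemma}\label{lem:lazy}
For each $\lambda\in(0,1]$ there are random operators $\bar S_j$ with
$\bar S_0=\I$, $\norm{\bar S_j}\le4\kappa$,
$\norm{\bar S_j-S_j}\le\lambda$, and
$\sum_{j\ge1}\E\tr{\bar S_j-\bar S_{j-1}}\lesssim D/\lambda$.
\end{lemma}

\begin{proof}
Put $\mu=\lambda/(8\kappa^2)$ and $Y_0=\bar X_0=0$. For $l\ge1$, define
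\[
V_l=Y_{l-1}+X_l-X_{l-1},\qquad Y_l=\clip_\mu V_l,\qquad\bar X_l=X_l-Y_l.
\]
Then $\bar X_l-\bar X_{l-1}=V_l-Y_l$. Apply $s^2-\mu^2\ge2\mu(s-\mu)$ to
the singular values $s>\mu$ of $V_l$ to obtain
\[
2\mu\tr{\bar X_l-\bar X_{l-1}}\le\hs{V_l}^2-\hs{Y_l}^2.
\]
We have $\E\hs{V_l}^2=\E\hs{Y_{l-1}}^2+\E\hs{X_l-X_{l-1}}^2$, by the
martingale property for $l\ge2$ and trivially for $l=1$. Telescoping and
\eqref{eq:qv} give $\sum_l\E\tr{\bar X_l-\bar X_{l-1}}\le D/(2\mu)$.

If exactly $l$ of the levels $1,\dots,j$ are regular, then
$S_j=(\I-X_l)^{-1}$, and we set $\bar S_j=(\I-\bar X_l)^{-1}$. Since
$\norm{S_j}\mu\le1/2$, this inverse exists and has norm at most $4\kappa$.
The resolvent identity gives $\norm{\bar S_j-S_j}\le8\kappa^2\mu=\lambda$.
It also shows that inversion multiplies the trace norm of each increment by
at most $16\kappa^2$.
\end{proof}

\subsection{Superlinear Convergence}

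Lemma~\ref{lem:T} concerns samples centered at $z^*$. The method centers
them at its current iterate, which depends on $v$ in an uncontrolled way.
The next lemma accounts for this displacement.

\begin{lemma}\label{lem:nu}
With $H_t=S_{j_t}$ in Lemma~\ref{lem:det}, we have
$\E\sum_{t<k}\nu_t^2\lesssim k^{1/3}D^{2/3}$.
\end{lemma}

\begin{proof}
Let $I_j$ be the indicator that $j=j_t$ for some $t<k$, so
$\sum_jI_j\le k$. On this event put $h=e_t/\sigma_j$ and
$h'=(e_t+p_t)/\sigma_j$. Off it, put $h=h'=0$. Both vectors have norm at
most $5/4$. Up to errors of at most $2\sigma_j\norm{u_j-C\omega_j}$, the
five points sampled in Steps 2 and 4 are $z^*+\sigma_jC(\zeta+\hat h)$,
where $(\zeta,\hat h)$ ranges over
\[
(\omega_j+Z_j',h),\quad(\omega_j-Z_j',h),\quad(2\omega_j,h),\quad
(\omega_j+Z_j'',h),\quad(\omega_j+Z_j'',h').
\]
Substitute the definition of $\varepsilon_j$ into $g_t$ and $y_t$. The
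terms linear in the noises cancel. As $w_t+T(z^*)=e_t$, the remaining
linear terms are $S_je_t$ and $S_jp_t$. Hence
\begin{equation}\label{eq:nu}
\nu_t^2\lesssim\min\{1,\norm{u_j-C\omega_j}^2\}
+\sum_{(\zeta,\hat h)}\varphi_j(\zeta+\hat h),\qquad
\varphi_j:=\min\{1,\norm{\varepsilon_j}^2\}.
\end{equation}
By Lemma~\ref{lem:T}, the first term has expected sum
$\lesssim\min\{k,D\}\le k^{1/3}D^{2/3}$.

For each pair, adding $\hat h$ amounts to translating a fresh noise. The
quantities $I_j,h,z^*,S_j,Q_j,\omega_{j-1}$ are determined by $\xi$ and the
noises of levels below $j$. Let $\cG_j$ be generated by these variables,
enlarged as follows.
\begin{itemize}
\item For the first two pairs, include $Z_j$ and translate $Z_j'$ by
$\pm h$.
\item For the third, include nothing more and translate $Z_j$ by
$\frac12(\I-Q_j^*Q_j)^{-1/2}h$; see \eqref{eq:rot}.
\item For the last two, include $Z_j$ and $Z_j'$, so that $h'$ is
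$\cG_j$-measurable, and translate $Z_j''$ by $\hat h$.
\end{itemize}
Each translation is $\cG_j$-measurable and has norm at most $2$. Since
$0\le\varphi_j\le1$, (G3) with $s=3/2$ gives
$\E[\varphi_j(\zeta+\hat h)\mid\cG_j]\le
e^4\,\E[\varphi_j(\zeta)\mid\cG_j]^{2/3}$. By H\"older's inequality and
Lemma~\ref{lem:T},
\[
\E\sum_jI_j\varphi_j(\zeta+\hat h)
\le e^4\Big(\E\sum_jI_j\Big)^{1/3}\Big(\sum_j\E\varphi_j(\zeta)\Big)^{2/3}
\lesssim k^{1/3}D^{2/3}.
\]
Summing \eqref{eq:nu} finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ such that the following hold, with
$\hat D:=c\kappa^cD$, whenever Algorithm~\ref{alg} is applied to
\eqref{eq:ge} under \eqref{eq:noise}. Probabilities refer jointly to $\xi$
and the noises of the algorithm.
\begin{enumerate}
\item[(a)] For every $k\ge1$,
$\E[(r(x_k)/\sigma)^{2/k}]\le(\hat D/k)^{2/3}$. In particular, for each $k$
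and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{x_k-x^*}\le r(x_k)\le
\sigma\Big(\frac{\hat D}{\delta^{3/2}k}\Big)^{k/3}.
\]
\item[(b)] Almost surely, $r(x_k)\le k^{-(1/3-o(1))k}$, and the first $k$
iterations use at most $6k+o(k)$ evaluations.
\item[(c)] Let $W_\ell$ be the number of evaluations after initialization
until $r(x_t)\le\sigma e^{-\ell}$. For every $\ell\ge1$,
\[
\E W_\ell\lesssim\frac{\ell}{\ln(2+\ell/D)}.
\]
For $\ell\ge2\hat D$, we also have
$\E W_\ell\le c'\ell/\ln(\ell/\hat D)$ with an absolute constant $c'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:det} with $H_t=S_{j_t}$ and
$\bar H_t=\bar S_{j_t}$. The levels $j_t$ increase, so
Lemmas~\ref{lem:lazy} and~\ref{lem:nu} give
\[
\E\Theta_k\lesssim k^{1/3}D^{2/3}+k\lambda^2+D/\lambda.
\]
For $k\ge D$ take $\lambda=(D/k)^{1/3}$, and for $k<D$ use $\Theta_k\le k$.
In both cases $\E\Theta_k\lesssim k^{1/3}D^{2/3}$. Choose $c$ so that
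$k^{1/3}\hat D^{2/3}$ bounds both $\E\Theta_k$ and the expected cost of the
safeguard in the first $k$ iterations. Part (a) follows from
\eqref{eq:amgm} and Markov's inequality.

By Markov's inequality and the Borel--Cantelli lemma, almost surely
$\Theta_{2^i}\le i^22^{i/3}$ for all large $i$. Since $\Theta_k$ is
nondecreasing, $\Theta_k=O(k^{1/3}\ln^2k)$. This proves (b).

For (c), note that $k=\lceil\ell\rceil$ iterations always suffice, because
$\beta<1/e$. Thus $W_\ell\lesssim\ell$. Suppose $\ell\ge2\hat D$, and put
$b=\hat D/k\le1/2$. The expected number of $t<k$ with $\theta_t>b^{1/6}$ is
at most $b^{-1/3}\E\Theta_k\le kb^{1/3}$. At most $1+6\ell/\ln(1/b)$ other
iterations occur before the accuracy is reached. Therefore
\[
\E W_\ell\le6\Big(kb^{1/3}+1+\frac{6\ell}{\ln(1/b)}\Big)+kb^{2/3}
\le\frac{c'\ell}{\ln(\ell/\hat D)},
\]
where we used $b^{1/3}\le3/\ln(1/b)$ and $\ln(1/b)\le k$. If
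$\ell/D\ge(2\hat D/D)^2$, then $\ln(\ell/\hat D)\ge\frac12\ln(2+\ell/D)$,
and the first bound in (c) follows. Otherwise $\ln(2+\ell/D)\lesssim1$, and
it follows from $W_\ell\lesssim\ell$.
\end{proof}

\begin{remark}
The algorithm does not use $D$ or the target accuracy. A positive lower
bound on the noise level can serve as $\sigma$, since we may absorb the
excess noise into $v_0$ and condition on it. For \eqref{eq:opt}, strong
convexity gives $F(x_k)-\min F\le r(x_k)^2/2$, so the objective values also
converge $R$-superlinearly.
\end{remark}

\section{Simplification for Compact Operators}\label{sec:compact}

If no explicit rate is required, the random sampling can be omitted and $C$
need only be compact. Set $Z_j=Z_j'=Z_j''=0$ in Algorithm~\ref{alg}, and
let $\sigma>0$ be arbitrary. Then $g_t=G(w_t)$ and
$y_t=G(w_t+p_t)-G(w_t)$. This is a safeguarded Broyden-type method with one
new evaluation per iteration, apart from the safeguard.

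\begin{theorem}\label{thm:compact}
Let $C$ be compact in \eqref{eq:ge}. For every $v$ outside a Gauss null set
depending on the operators, and from every starting point, the simplified
method satisfies $r(x_k)^{1/k}\to0$. Its first $k$ iterations use at most
$k+o(k)$ evaluations.
\end{theorem}

\begin{proof}
By (G1), we may assume that $M$ has a G\^ateaux derivative $M'(v)$. The
difference quotients of a Lipschitz map are equicontinuous in the
direction, so they converge uniformly on compact sets of directions. As $C$
is compact, it follows that
\[
M(v+Cu)=M(v)+Eu+o(\norm u),\qquad E:=M'(v)C.
\]
By \eqref{eq:colip} and the Fredholm alternative, $H:=(\I-E)^{-1}$ exists
and $\norm H,\norm{H^{-1}}\le\kappa$. Equation \eqref{eq:inverse} now gives
$G(w)=H(w-w^*)+o(\norm{w-w^*})$.

Use $H_t=H$ in Lemma~\ref{lem:det}. Both $\norm{e_t}$ and $\norm{e_t+p_t}$
are at most $2\sigma_{j_t}\to0$, so $\nu_t\to0$. Since $H-\I$ is compact,
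for any $\lambda\in(0,1]$ we can take a constant $\bar H_t=\bar H$ with
$\bar H-\I$ of finite rank and $\norm{\bar H-H}\le\lambda$. The lemma gives
$\limsup_k\Theta_k/k\lesssim\lambda^2$. Hence $\Theta_k=o(k)$, and both
claims follow from \eqref{eq:amgm} and the bound on the safeguard cost.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $B=0$. A \emph{local method} knows $C$ and $v$, draws a
random seed, and produces queries $x_1,x_2,\dots$ that depend measurably on
$N$, $v$, and the seed. We require only that changing $N$ away from a
neighborhood of $\{x_1,\dots,x_t\}$ leave $x_1,\dots,x_{t+1}$ unchanged.
The method may thus use every classical or generalized derivative at its
queries, together with unlimited computation. Its outputs count as queries.

\subsection{A Random Instance}

Let $V\subset\cH$ be a closed subspace with orthonormal basis $(e_i)$ and
orthogonal projector $\Pi$, and write $w_i=\langle w,e_i\rangle$. We use
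levels $k=1,\dots,L$, where $L\le\infty$. Fix indices $i(k)$ such that each
value occurs at most $m$ times in each of the lists $(i(k))_{k\le L}$ and
$(i(k+1))_{k\le L}$. Fix $0<\alpha\le1/(4m)$, and put
$\delta_k=2\sigma(\alpha/40)^{k-1}$.

Let the sets $\Lambda_{j,j}\subset\R$ be independent, uniformly shifted
copies of the grids $20\delta_j\mathbb Z$. For $k\ge j$, let
$\Lambda_{k+1,j}=\Lambda_{k,j}+\{0,\pm2^{k-j}\delta_k\}$. The \emph{cells}
of level $k$ are the connected components of
$\{w\in\cH:w_{i(j)}\notin\Lambda_{k,j}\text{ for all }j\le k\}$. Each cell
of level $k+1$ lies in a cell of level $k$. The function
\[
\chi_k(w):=\min\Big\{\delta_k,\
\min_{j\le k}2^{j-k}\dist(w_{i(j)},\Lambda_{k,j})\Big\}
\]
vanishes outside the cells of level $k$. Give each cell of each level an
independent label, uniform on $[-1,1]$. Let $\gamma_k(w)$ be the label of
the level-$k$ cell containing $w$, or zero if there is none. Define
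\[
\Phi(w):=\alpha\sum_{k\le L}\gamma_k(w)\chi_k(w)e_{i(k+1)},\qquad
X:=\I+\Phi.
\]

Each partial sum of $\Phi$ is a continuous piecewise affine function of
finitely many coordinates. On each piece, the Cauchy--Schwarz inequality
bounds the squared norm of its derivative in a direction $h$ by
\[
\alpha^2m\sum_k\sum_{j\le k}4^{j-k}h_{i(j)}^2
\le\tfrac43\alpha^2m^2\norm h^2.
\]
The series converges uniformly, so $\Phi$ has Lipschitz constant at most
$4\alpha m/3\le1/3$. Thus $X$ is a homeomorphism of $\cH$, and
$X^{-1}-\I$ has Lipschitz constant at most $b:=2\alpha m\le1/2$. The latter
map takes values in $V$ and depends only on $\Pi x$. Therefore
\begin{equation}\label{eq:hard}
A:=\frac{b\Pi+X^{-1}-\I}{1-b}
\end{equation}
is monotone, $4b$-Lipschitz, and $V$-valued. The solution of $x+A(x)=v$ is
$x^*=X(\bar v)$, where $\bar v:=v-b\Pi v$. Below, $N$ will be a fixed
linear map composed with $A$.

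Fix $v$ and the seed of a local method. Almost surely, $\bar v$ lies in a
cell of each level $k$. Let $P_k$ be the closure of this cell, and let
$t_k\le\infty$ be the index of the first query in $X(P_k)$. The $t_k$ are
nondecreasing. Call $k$ \emph{flat} if $\chi_k(\bar v)=\delta_k$. For flat
$k$, the set $P_k$ contains the ball of radius $\delta_k$ about $\bar v$.
Since $X^{-1}$ is $\frac32$-Lipschitz,
\begin{equation}\label{eq:far}
\norm{x_t-x^*}>\delta_k/2\qquad\text{for all flat $k$ and all $t<t_k$}.
\end{equation}
Let $\mathcal A_k$ be the $\sigma$-field generated by the grid shifts and
all labels other than $\gamma_j(\bar v)$, $j\ge k$.

\begin{lemma}\label{lem:hide}
Each level is flat with probability at least $4/5$. If $L=\infty$, the flat
levels almost surely have lower density at least $4/5$. The index $t_k$ is
$\mathcal A_k$-measurable, and if $k<L$ is flat and $t_k<\infty$, then
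$\Pr(t_{k+1}>t_k\mid\mathcal A_k)\ge1/2$.
\end{lemma}

\begin{proof}
Say that $j\le k$ \emph{spoils} $k$ if
$\dist(\bar v_{i(j)},\Lambda_{k,j})<2^{k-j}\delta_k$. A level is flat
unless it is spoiled. The set $\Lambda_{k,j}$ consists of at most $3^{k-j}$
translates of $\Lambda_{j,j}$, so $j$ spoils $k$ with probability at most
$6^{k-j}\delta_k/(10\delta_j)\le2^{j-k}/10$. Summing over $j$ proves the
first claim. The numbers of levels spoiled by different $j$ are
independent, with means at most $1/5$ and uniformly geometric tails. The
strong law of large numbers proves the second claim.

Obtain $X_k$ from $X$ by setting the labels $\gamma_j(\bar v)$, $j\ge k$,
to zero. The homeomorphisms $X_k$ and $X$ agree outside $P_k$. Hence
$X(P_k)=X_k(P_k)$, and their inverses agree outside this closed set. By
locality, the runs on the two instances coincide up to and including query
$t_k$. So $t_k$ and $x_{t_k}$ are $\mathcal A_k$-measurable.

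Suppose that $k<L$ is flat. None of the functions
$\dist(w_{i(j)},\Lambda_{k,j})-2^{k-j}\delta_k$, $j\le k$, vanishes in a
cell of level $k+1$. Therefore $\chi_k=\delta_k$ throughout $P_{k+1}$.
With $e=e_{i(k+1)}$ and $s=\alpha\delta_k\gamma_k(\bar v)$, we obtain
\[
X(P_{k+1})=X_{k+1}(P_{k+1})=X_k(P_{k+1})+se.
\]
Thus $t_{k+1}=t_k$ requires $X_k^{-1}(x_{t_k}-se)\in P_{k+1}$. The
$e$-coordinate of this point decreases with $s$ at rate at least $1/2$,
while $P_{k+1}$ has width at most $20\delta_{k+1}$ in that coordinate. The
admissible $s$ therefore lie in an interval of length
$40\delta_{k+1}=\alpha\delta_k$. Given $\mathcal A_k$, the variable $s$ is
uniform on an interval twice as long.
\end{proof}

\subsection{Optimality of the Upper Bounds}

\begin{theorem}\label{thm:lower}
Fix a local method and any Borel probability distribution for $v$.
\begin{enumerate}
\item[(a)] Let $\cH=\cU=\R^n$ and $C=2\I$, so that $\kappa=3$ and $D=4n$.
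For all $\sigma>0$ and $\ell\ge1$, there is an instance of \eqref{eq:ge},
with $\norm{x^*-v/2}\le\sigma$ for every $v$, on which the expected number
of queries needed to reach $\norm{x_t-x^*}\le\sigma e^{-\ell}$ is at least
\[
\frac{\ell}{23\ln(2+\ell/n)}.
\]
\item[(b)] If $C$ is not compact, there is an instance of \eqref{eq:ge}
with this $C$ such that $\liminf_t\norm{x_t-x^*}^{1/t}>0$ for almost every
$v$ and seed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $V=\R^n$, let $i(k)$ cycle through the coordinates, and set
\[
L=1+\Big\lfloor\frac{\ell}{\ln(160(2+\ell/n))}\Big\rfloor,\qquad
m=\lceil L/n\rceil,\qquad\alpha=\frac1{4m}.
\]
Then $b=1/2$, the map $N=A/2$ is $1$-Lipschitz, and
$\norm{x^*-v/2}\le\alpha\sum_k\delta_k\le\sigma$. As $m\le1+\ell/n$, we
have $\delta_L/2=\sigma(160m)^{1-L}\ge\sigma e^{-\ell}$.

Fix $v$ and the seed, and condition on the shifts. Suppose there are
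$f\ge1$ flat levels, the last being $k$. By \eqref{eq:far}, at least $t_k$
queries are needed. By Lemma~\ref{lem:hide}, the conditional mean of $t_k$
is at least $1+(f-1)/2\ge f/2$. The expected number of queries is therefore
at least $2L/5\ge\ell/(23\ln(2+\ell/n))$. The law of the instance does not
depend on $v$ or the seed, so Fubini's theorem yields a fixed instance with
the stated property.

(b) Apply the spectral theorem to the noncompact operator $CC^*$. It
provides an infinite-dimensional closed subspace $V$ and a bounded linear
map $C^\dagger:V\to\cU$ with $CC^\dagger=\I_V$. Take $L=\infty$, $i(k)=k$,
$m=1$, and $\sigma=1$. Choose $\alpha$ small enough that $N=C^\dagger A$ is
$1$-Lipschitz, with $A$ as in \eqref{eq:hard}.

Fix $v$ and the seed. Lemma~\ref{lem:hide} and the strong law for bounded
martingale differences give $\liminf_kt_k/k\ge2/5$ almost surely. For all
large $t$, the density bound provides a flat $k\in(3t,4t]$, and then
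$t_k>t$. By \eqref{eq:far}, $\norm{x_t-x^*}>\delta_{4t}/2$. Hence
$\liminf_t\norm{x_t-x^*}^{1/t}\ge(\alpha/40)^4$. Fubini's theorem again
yields a fixed instance.
\end{proof}

\begin{remark}[Convergence Regimes]
\leavevmode
\begin{enumerate}
\item For $C=2\I$ on $\R^n$, data as in \eqref{eq:noise}, and a starting
point within $\sigma$ of the solution, the optimal expected number of
evaluations is $\ell/\ln(2+\ell/n)$ up to absolute constant factors. Linear
convergence is the best possible while $\ell=O(n)$, and it can be beaten
once $\ell/n$ is large.
\item The upper bound persists in infinite dimension for Hilbert--Schmidt
$C$, with $D$ in place of $n$.
\item Theorems~\ref{thm:compact} and~\ref{thm:lower}(b) show that
compactness of $C$ is necessary and sufficient for a local method to
converge superlinearly, outside a Gauss null set of right-hand sides, on
every problem with factor $C$.
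\end{enumerate}
\end{remark}

\section{Conclusions}

For strongly monotone generalized equations with a Hilbert--Schmidt factor,
Gaussian noise of the form \eqref{eq:noise} can replace every smoothness
assumption beyond Lipschitz continuity. The resulting evaluation complexity
is independent of the dimension, and its dependence on the accuracy and the
effective dimension is optimal up to a factor depending on $\kappa$. We have
not optimized the exponent $1/3$ or the power of $\kappa$, and our bounds do
not count the linear algebra. We leave open the optimal rate for compact
factors outside the Hilbert--Schmidt class, and dimension-free bounds for
the degenerate problems considered in \cite{LW}.

\appendix
\section{Three Gaussian Facts}\label{app}

Let $Z$ be a white noise on $\cU$. Fact (G1) is proved in \cite{Ph}. For
(G2) and the Cameron--Martin formula, see \cite[Chapters 5 and 2]{Bo}.
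\begin{enumerate}
\item[(G1)] A Lipschitz map between separable Hilbert spaces is G\^ateaux
differentiable outside a Gauss null set.
\item[(G2)] (Poincar\'e inequality.) Let $f(Z)=f_0(KZ)$, where $K$ is
Hilbert--Schmidt and $f_0$ is a Lipschitz map between separable Hilbert
spaces. Let $\nabla f$ be the derivative of $f$ along $\cU$, which exists
almost surely. Then
\[
\E\norm{f(Z)-\E f(Z)}^2\le\E\hs{\nabla f(Z)}^2.
\]
The vector-valued form follows from the scalar one by summing over
coordinates.
\item[(G3)] For measurable $f\ge0$ and $h\in\cU$, the Cameron--Martin
formula states that
$\E f(Z+h)=\E[f(Z)\exp(\langle Z,h\rangle-\norm h^2/2)]$. By H\"older's
inequality, for every $s>1$,
\[
\E f(Z+h)\le\exp\Big(\frac{\norm h^2}{2(s-1)}\Big)\big(\E f(Z)^s\big)^{1/s}.
\]
\end{enumerate}
By Fubini's theorem, (G2) and (G3) also hold conditionally on a
$\sigma$-field independent of $Z$, on which $f$ and $h$ may depend.

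\end{document}
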